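# Does Mandatory Settlement-Free Peering Protect End-Users?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Xu and Ma showed that a planner who runs a congested access network often serves end-users best with settlement-free peering alone, and suggested that regulators steer providers in that direction. We determine what such a mandate does when a monopoly provider still chooses its own, positive, user price. We assume that the congestion technology is *regular*, a monotonicity and convexity condition met by standard gain functions. Our results are as follows.

1. For arbitrary content values, any smooth distribution of user values and any convex capacity cost, paid peering lowers the user price.
2. For each user distribution with increasing virtual values, we find the exact worst-case ratio of user welfare with and without paid peering. If the average user surplus is nonincreasing and concave in the price, as under linear or exponential demand, the mandate is the *worst* for users among all combinations of fee caps and capacity reservations.
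3. If both value distributions have log-concave tails, content values are atomless and start at zero, and capacity is fixed or linearly priced, unregulated peering leaves users at least $1/e$ of their welfare under the mandate. The constant is tight.
4. If the average user surplus is nonincreasing, a floor on total traffic is at least as good as the mandate for both the users and the provider.

## I. Introduction

An Internet access provider (IAP) carries traffic from content providers (CPs) to end-users. It can accept that traffic without charge, under settlement-free peering, or sell less congested delivery, under paid peering. Opponents of paid peering argue that it degrades the content that does not pay. Its defenders answer that the revenue returns to users through lower prices.

Wang, Xu and Ma [1] modeled this dispute with endogenous congestion and prices on both sides. They proved that a profit-maximizing IAP always offers paid peering. Under a condition on the congestion technology, a planner who maximizes user welfare offers only settlement-free peering. From this gap they inferred that regulators might encourage a larger capacity share for settlement-free peering.

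Their planner, however, also controls the user price. A regulator of interconnection does not, and the IAP will reset that price in response to a peering rule. Three questions therefore remain.

- Does paid peering lower the user price in a congested network?
- When does a mandate of settlement-free peering benefit users, and by how much?
- Can a rule admit paid peering and still guarantee that users do not lose?

Two difficulties arise. First, peering revenue makes each subscriber more valuable, but each subscriber also congests the class that earns this revenue. Even the direction of the price change is therefore unclear. Second, with general value distributions the IAP's problem is nonconcave and has no closed-form solution. We avoid solving it, and instead compare optimal strategies with deviations whose effect on capacity can be bounded. For regular technologies and positive optimal user prices, we obtain the following results.

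- Paid peering strictly lowers the user price, with no shape assumption on either value distribution. This holds for any number of classes and any convex capacity cost, and also under fee caps and capacity reservations (Theorem 1).
- We bound the users' loss from paid peering. The bound is the exact worst case for each user distribution with increasing virtual values (Theorem 2).
- If the average user surplus is nonincreasing and concave, the planner's best scheme becomes the worst of these regulations. The same happens in the market simulated in [1] (Corollary 1). For smooth technologies, regularity is necessary for this reversal to hold across our class of rules (Theorem 3).
- In log-concave markets (Definition 3), the mandate multiplies user welfare by at most $e$, which is tight, and it can destroy almost all of it (Theorem 4). If moreover the user density is log-concave and capacity can be bought without limit, *no* restriction on peering menus gains more than $e$ over unrestricted menus (Theorem 5).
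- If the average user surplus is nonincreasing, a floor on total traffic protects users without any price control (Theorem 6).

## II. Network Model

We use the model of [1], extended to arbitrary menus of classes and to costly capacity.

### A. Users, CPs and Congestion

A user's value per unit of traffic is nonnegative and has a continuous distribution $F_u$ with finite mean. We assume that $F_u$ is continuously differentiable on $(0,\bar u)$, where $\bar u\le\infty$ is the top of its support. At a price $p\in(0,\bar u)$, the user population, the average surplus per unit of traffic and the hazard rate are
$$M(p)=1-F_u(p),\qquad s(p)=\frac1{M(p)}\int_p^\infty M(u)\,du,\qquad h(p)=\frac{F_u'(p)}{M(p)}.$$
We write $\rho(p)=s(p)h(p)=1+s'(p)$.

There is a continuum of CPs, whose total demand per user is normalized to one. Their values $v\ge0$ per unit of traffic have an arbitrary demand-weighted distribution $F_v$. The symbol $\mathbb E$ denotes the demand-weighted average over CPs.

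In [1], a unit of traffic at congestion level $\phi$ needs capacity $H(\phi)$. We index congestion by the *utilization* $y=1/H(\phi)$, the traffic per unit of capacity. The *gain* $G(y)$ is the fraction of demand that is realized. It is a continuously differentiable bijection from $(0,y_{\max})$ onto $(0,1)$ with $G'<0$. Define
$$\xi(y)=-\frac{G(y)}{yG'(y)}.$$
This is the quantity $\epsilon^H_\phi/\epsilon^G_\phi$ of [1].

**Definition 1.** The technology is *regular* if $\xi$ is nonincreasing and convex.

The gain $1-y^{1/\beta}$ simulated in [1] is regular for every $\beta>0$, since $\xi=\beta(y^{-1/\beta}-1)$. So are $e^{-\beta y}$ and $e^{-\beta y/(1-y)}$, for which $\xi=1/(\beta y)$ and $\xi=(1-y)^2/(\beta y)$.

### B. Peering Menus and Strategies

A *class* has a fee $q\ge0$ and a gain $g\in(0,1)$. A *menu* is a set of classes together with the CPs' choices. Each CP maximizes $(v-q)g$ or stays out, which gives it gain and utility zero. The IAP breaks ties.

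Serving a unit of demand at gain $g$ needs capacity $K(g)=g/G^{-1}(g)$, with $K(0)=0$. The traffic per user, the capacity per user and the average fee of a menu are
$$A=\mathbb E[g]>0,\qquad z=\mathbb E[K(g)]<\infty,\qquad \bar q=\mathbb E[qg]/A<\infty.$$

A *strategy* $\theta$ consists of a price $p\in(0,\bar u)$ and a menu. It carries traffic $D=M(p)A$ and uses capacity $c=M(p)z$, which may not exceed a limit $\bar c\le\infty$. Traffic costs $k\ge0$ per unit. Capacity costs $\kappa(c)$, where $\kappa$ is continuous, convex and nondecreasing, with $\kappa(0)=0$. The IAP's gross profit, its profit and the user welfare are
$$R=(p-k+\bar q)D,\qquad U=R-\kappa(c),\qquad W=s(p)D.$$

*Fixed capacity* means $\kappa=0$ and $\bar c<\infty$. The congestion equilibria of [1] correspond to the fixed-capacity strategies with $c=\bar c$, at most one paid class and at most one free class. We call these *two-class strategies*.

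### C. Peering Rules

*Pure free peering* puts all CPs in one class with fee zero. A strategy *uses paid peering* if $\bar q>0$.

Let $\theta_0$ maximize profit under pure free peering. It is the outcome of the mandate. Its quantities carry the subscript $0$, and we assume $U_0>0$.

To *thin* a menu is to multiply all its gains by a common factor $\tau\in(0,1]$, keeping the fees and the CPs' choices. These choices remain optimal. An *expansion* of a strategy is a strategy with a lower user price, a thinned menu and no less capacity.

**Definition 2.** A *rule* is a set of permitted strategies. It is *admissible* if it contains $\theta_0$ and all expansions of its members.

For a regular technology, the following rules and all their intersections are admissible (see the Appendix):

- no restriction, a bound on the number of classes, or the restriction to two-class strategies;
- a cap on peering fees;
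- a minimum share of capacity for settlement-free peering;
- the traffic floor $D\ge D_0$.

An *optimal response* maximizes $U$ within the rule. As in [1], our statements concern optima attained at a positive user price. This matters for Theorem 2, Corollary 1 and Theorem 5, because an IAP that already gives access away cannot pass further revenue on to users.

## III. Effects of Mandatory Settlement-Free Peering

Regularity makes $K$ convex. At any *given* price and capacity, Jensen's inequality then shows that pure free peering maximizes traffic, and hence user welfare. This agrees with Corollary 6 of [1]. We now let the price respond.

### A. User Price

**Theorem 1.** *Let the technology be regular and the rule admissible. Every optimal response that uses paid peering has $p<p_0$.*

Theorem 1 compares global optima, so it covers multimodal user values and heavy-tailed CP values. The reason behind it is that a differentiated network absorbs extra users well. When the capacity per user falls, a thinned menu loses no larger a fraction of its traffic than a single class does.

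### B. User Welfare

A lower price need not compensate users for the content they lose. Define
$$\Lambda(F_u)=\inf\ \min\left\{\frac{s(p_1)}{s(p_2)},\ \frac{\rho(p_1)}{\rho(p_2)}\right\},$$
where the infimum is over $0<p_1<p_2<\bar u$ with $p_2h(p_2)\ge1$.

**Theorem 2.** *1) Let the technology be regular and the rule admissible. Every optimal response that uses paid peering satisfies*
$$\frac{D}{D_0}\ge\min\left\{1,\frac{h(p)}{h(p_0)}\right\},\qquad \frac{W}{W_0}\ge\min\left\{\frac{s(p)}{s(p_0)},\frac{\rho(p)}{\rho(p_0)}\right\}.\tag{1}$$
*Both inequalities are strict if $U>U_0$. In particular, $W\ge\Lambda(F_u)W_0$.*

*2) Suppose that $F_u'>0$ and that the virtual value $p-1/h(p)$ is strictly increasing on $(0,\bar u)$. Then the infimum of $W/W_0$ over all such markets and rules with user distribution $F_u$ equals $\Lambda(F_u)$. It is approached by an unregulated IAP with fixed capacity, two CP values and gains $1-y^{1/\beta}$.*

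The worst case thus depends on user demand alone. For example, $\Lambda\ge1/2$ for every nonincreasing log-concave density, since then $1/2\le\rho\le1$. The case in which users cannot lose at all is the following.

**Corollary 1.** *Let the technology be regular and let $s$ be nonincreasing and concave. Under any admissible rule, an optimal response that uses paid peering has $W\ge W_0$, strictly if $U>U_0$. The same holds in the market simulated in [1], where $F_u(u)=u^{0.33}$, $k=0.2$ and $G(y)=1-y^{1/\beta}$, for every $\beta$, capacity and CP population.*

The hypothesis holds for linear demand, exponential demand and $M(p)=(1-p)^b$ with any $b>0$. In these markets the scheme that a planner would choose is the worst one to impose. Any fee cap or partial reservation serves users at least as well as the mandate, and so does no regulation.

This property characterizes regular technologies.

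**Theorem 3.** *Let $G$ be three times continuously differentiable. The technology is regular if and only if the conclusion of Corollary 1 holds for every admissible rule in every fixed-capacity market with affine nonincreasing $s$.*

**Summary of Implications:** Under a regular technology, banning paid peering raises the user price. Whether users can nevertheless gain is governed by the slope and curvature of their average surplus. A comparison between a planner and an IAP can point a regulator in the wrong direction.

## IV. Limits and Design of Peering Regulation

### A. The Most That Regulation Can Gain

If user values are concentrated, $\Lambda(F_u)$ can be zero. A universal guarantee returns when both value distributions are log-concave.

**Definition 3.** A market is *log-concave* if $1-F_u$ and $1-F_v$ are log-concave, $F_v$ is continuous with $F_v(0)=0<F_v(v)$ for all $v>0$, and $\kappa(c)=\lambda c$ for some $\lambda\ge0$.

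The limit $\bar c$ may be finite, so fixed capacity is included.

**Theorem 4.** *Let the technology be regular and the market log-concave.*

*1) Let $\theta^*$ maximize profit over all strategies, over those with at most $n$ classes, or over two-class strategies. If it uses paid peering, then*
$$W^*\ge W_0/e.$$
*In each case the constant is best possible, while $W_0/W^*$ can be arbitrarily small.*

*2) If $\theta^*$ maximizes profit over all strategies, then every strategy with $U\ge0$ satisfies*
$$\frac{U}{U^*}\le\frac{D}{D^*}\left(1-\ln\frac{D}{D^*}\right),\quad\text{and hence}\quad D\le eD^*.\tag{2}$$

The proof rests on a hidden convexity. We describe a menu by the share of CPs that buy each increment of gain, and index the increments by cumulative traffic. Geometric interpolation in these coordinates respects the capacity limit, and it earns at least the average of the two profits per unit of traffic.

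When capacity can be bought freely, the bound extends to every regulation of peering.

**Theorem 5.** *Let the technology be regular, the market log-concave and the user density log-concave, with $\lambda>0$ and $\bar c=\infty$. Let $\theta^*$ maximize profit over all strategies. Suppose that a rule restricts the IAP to an arbitrary set of menus and leaves the user price free. Then every optimal response with positive profit has $W\le eW^*$. The constant is best possible.*

Theorem 5 covers fee caps, fee floors, quality standards and capacity shares, even when they are tailored to the market with full information. Its proof also shows that $W=\rho(p)U$ in this setting. When $s$ is affine, any such restriction therefore costs users the same percentage as it costs the IAP.

### B. A Rule Under Which Users Cannot Lose

**Theorem 6.** *Let the technology be regular, let $s$ be nonincreasing, and let a positive share of CPs have positive value. Impose the floor $D\ge D_0$, either on all strategies or on two-class strategies. Then every optimal response uses paid peering and satisfies*
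$$U>U_0,\qquad p<p_0,\qquad W\ge W_0.$$
*The last inequality is strict if $s$ is strictly decreasing.*

Every log-concave tail has nonincreasing $s$ [17]. The regulator needs only the traffic carried under pure free peering. It needs no price cap, because Theorem 1 shows that the IAP lowers the price voluntarily.

**Summary of Implications:** In log-concave markets with a regular technology, the mandate has a bounded benefit and an unbounded cost in relative terms. When the average user surplus is nonincreasing, a regulator can replace it by a traffic floor without harming users or the IAP.

## V. Related Work

The closest work is [1], which supplies the model and the planner's benchmark. Wang, Ma and Xu [2] studied two-sided pricing with one congested class, and our first-order condition for $\theta_0$ is theirs. Zou et al. [3] derived optimal menus in a one-sided congested market, with fixed or costly capacity. Ma and Misra [4] compared neutrality regulation with a public option. We compare the outcomes of peering rules after the IAP has reoptimized on both sides.

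Economides and Tåg [5] and Krämer and Wiewiorra [6] compared neutral and non-neutral regimes in parametric models. Hermalin and Katz [7] and Choi, Jeon and Kim [8] treated neutrality as a restriction on a menu of qualities. Nikkhah and Jordan [9] found that paid peering lowers a broadband price and raises a streaming price. The second effect is absent from [1] and from our model.

The idea that revenue on one side lowers the price on the other is the seesaw principle of Rochet and Tirole [10]. Theorem 1 establishes it when congestion, the menu and capacity are all endogenous. Economides and Hermalin [11] used total content carried as a welfare test, which is the antecedent of our traffic floor. Under constant returns, the link between user surplus and profit is classical [12], [13], and Anderson and Bedre-Defolie [14] studied a related alignment on trade platforms. We do not claim the identity $W=\rho U$ as new. It fails when capacity is scarce, a case that Theorem 2 covers.

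We use the standard payment formula and demand profiles of screening theory [15], [16]. The constant $1/e$ is familiar as the smallest sale probability of a single-product monopolist facing a monotone hazard rate [18]. Our interpolation is in the spirit of McCann's displacement convexity [19], and it carries that constant over to two-sided menus with congestion.

## VI. Conclusions

Once the IAP sets the user price, the planner's case for settlement-free peering can reverse. For regular technologies, we showed that paid peering lowers that price, and we found the exact worst case for users with increasing virtual values. We also obtained a tight factor of $e$ in log-concave markets, and a rule that protects users whenever their average surplus is nonincreasing.

These results concern user welfare under a monopoly, with one gain function for all CPs and no charges from CPs to users. They do not rank CP surplus or total welfare. With fixed capacity, they also do not say whether a partial reservation is better for users than no regulation.

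## Appendix

**Preliminaries.** Let $\Gamma=K^{-1}$ and $\eta=\xi/(1+\xi)$. With $y=G^{-1}(g)$,
$$K'(g)=\frac{1+\xi(y)}{y},\qquad \frac{gK'(g)}{K(g)}=1+\xi(y),\qquad \frac{\zeta\Gamma'(\zeta)}{\Gamma(\zeta)}=\frac1{1+\xi(\Gamma(\zeta)/\zeta)}.\tag{3}$$
Suppose that $\xi$ is nonincreasing. Then $K$ is convex with nondecreasing elasticity, and $\Gamma$ is concave with nonincreasing elasticity. Jensen's inequality gives $A\le\Gamma(z)$ for every menu.

We check the rules listed after Definition 2. Thinning preserves the fees and the number of classes. A paying CP has a higher gain than any free class, and $K(\tau g)/K(g)$ is nonincreasing in $g$. Thinning therefore cannot reduce the free share of capacity. Finally, $K(\tau g)\le\tau K(g)$, so thinning cannot reduce $D/c$, and an expansion cannot reduce $D$.

**Proof of Theorem 1:** The proof uses two lemmas, both for regular technologies.

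**Lemma 1.** *Fix a menu. For $0<\zeta\le z$, let $a(\zeta)$ be its traffic per user when it is thinned to use capacity $\zeta$ per user. Then*
$$\frac{\zeta a'(\zeta)}{a(\zeta)}\le\frac1{1+\xi(a(\zeta)/\zeta)}\qquad(\zeta<z),$$
*and $a(\zeta)/\Gamma(\zeta)$ is nonincreasing on $(0,z]$.*

*Proof.* The function $\zeta(\tau)=\mathbb E[K(\tau g)]$ increases continuously from $0$ to $z$. For $\tau<1$ we may differentiate under the expectation, since $K'(\tau g)\le K'(\tau)$.

Give each connected CP the probability weight $K(\tau g)/\zeta$. Under these weights the utilization $Y=G^{-1}(\tau g)$ has mean $\tau A/\zeta=a/\zeta$. By (3), $d\ln\zeta/d\ln\tau$ is the weighted mean of $1+\xi(Y)$. Convexity of $\xi$ makes this at least $1+\xi(a/\zeta)$, which is the first claim.

Since $a\le\Gamma$ and $\xi$ is nonincreasing, (3) shows that the elasticity of $a$ is at most that of $\Gamma$. ∎

**Lemma 2.** *Let $\theta$ be an optimal response to an admissible rule. Write $h=h(p)$, $h_0=h(p_0)$, $\lambda_+=\kappa'_+(c)$ and $\lambda_0=\kappa'_-(c_0)$. Then*
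$$D\ge hR\,\eta(D/c),\qquad D_0=h_0R_0\,\eta(D_0/c_0),\tag{4}$$
$$D\ge h(R-\lambda_+c)\ \text{ if }c<\bar c,\qquad D_0\le h_0(R_0-\lambda_0c_0).\tag{5}$$

*Proof.* Lower the price of $\theta$ by $\delta$ and thin its menu to keep the capacity at $c$. By Lemma 1, the traffic $M'a(c/M')$ has elasticity at least $\eta(D/c)-o(1)$ in the population $M'$. So $\ln R$ changes by at least $\delta[h\eta(D/c)-D/R]-o(\delta)$. This deviation is an expansion, so optimality gives the first part of (4).

For pure free peering the elasticity is exactly $\eta$, and the price can move in both directions. This gives the second part of (4).

For (5), keep the menus fixed and let capacity follow the population. Differentiate profit as the price of $\theta$ falls, and as the price of $\theta_0$ rises. ∎

Suppose first that $p>p_0$. Write $M=M(p)\le M_0$, and note that $p_0>k$ because $U_0>0$. Let
$$R_f(p',c')=(p'-k)M(p')\,\Gamma\big(c'/M(p')\big)$$
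be the gross profit of pure free peering. Let $c'$ be the point of $[c,\,cM_0/M]$ nearest to $c_0$, so that $c'\le\bar c$. We claim that
$$R_f(p_0,c')-R_f(p,c)\ge\kappa(c')-\kappa(c).\tag{6}$$
There are three cases.

- If $c'=c_0$, then (6) is the optimality of $\theta_0$.
- If $c_0<c$, then $c'=c$. The ratio $R_f(p_0,x)/R_f(p,x)$ is nondecreasing in $x$, because $\Gamma$ has nonincreasing elasticity. It is at least one at $x=c_0$, and hence at $x=c$.
- If $c_0>cM_0/M$, then $z<z_0$ and $c'=M_0z$. Put $\Delta=(p_0-k)M_0-(p-k)M$. Optimality of $\theta_0$ gives $\Gamma(z_0)\Delta\ge\kappa(M_0z_0)-\kappa(Mz_0)\ge0$. Now $\Gamma(\zeta)/\zeta$ is nonincreasing and $[\kappa(M_0\zeta)-\kappa(M\zeta)]/\zeta$ is nondecreasing. The inequality therefore also holds at $z$, where it is (6).

Let $L=R/R_f(p,c)$. Since $U\ge U_0\ge R_f(p,c)-\kappa(c)$, we have $L\ge1$. Expand $\theta$ to price $p_0$ and capacity $c'$, which is possible because $\zeta=c'/M_0\le z$. By Lemma 1 and $\bar q>0$, the new gross profit $R'$ satisfies
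$$\frac{R'}{R_f(p_0,c')}=\Big(1+\frac{\bar q}{p_0-k}\Big)\frac{a(\zeta)}{\Gamma(\zeta)}>\Big(1+\frac{\bar q}{p-k}\Big)\frac{A}{\Gamma(z)}=L.$$
With (6), this gives $R'-R>L[\kappa(c')-\kappa(c)]\ge\kappa(c')-\kappa(c)$, contradicting the optimality of $\theta$.

Suppose next that $p=p_0$, so that $R/D>R_0/D_0$. Then (4) forces $D/c>D_0/c_0$. As $D/c\le\Gamma(z)/z$, it follows that $z<z_0$. Hence $c<c_0$ and $\lambda_+\le\lambda_0$. By (5),
$$\frac RD\le\frac1{h_0}+\lambda_+\frac cD\le\frac1{h_0}+\lambda_0\frac{c_0}{D_0}\le\frac{R_0}{D_0},$$
which is again a contradiction. ∎

**Proof of Theorem 2:** For part 1 we may assume $D\le D_0$ and $h>0$, as the first inequality of (1) otherwise holds strictly.

If $c\ge c_0$, then $R\ge R_0+(U-U_0)$ and $D/c\le D_0/c_0$. So (4) gives
$$D\ge hR_0\,\eta(D_0/c_0)=(h/h_0)D_0.$$
If $c<c_0$, convexity gives $\lambda_+\le\lambda_0$ and $\kappa(c)-\lambda_0c\ge\kappa(c_0)-\lambda_0c_0$. So (5) gives
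$$D/h\ge U+\kappa(c)-\lambda_0c\ge U_0+\kappa(c_0)-\lambda_0c_0\ge D_0/h_0.$$
Both conclusions are strict if $U>U_0$. Multiplying by $s(p)/s(p_0)$ completes (1). Theorem 1 gives $p<p_0$, and (4) gives $(p_0-k)h_0\ge1$. Hence $W\ge\Lambda W_0$.

For part 2 we use the *limit network*, in which $K(g)=g$ and gains lie in $[0,1]$.

**Lemma 3.** *Let $G(y)=1-y^{1/\beta}$ and $\kappa(c)=\lambda c$, with $\lambda>0$ or $\bar c<\infty$. Let CP values be exponential, or take the two values $0$ and $\nu$. Allow $p=0$. Consider pure free peering or a family of menus from Theorem 4, and suppose that it can earn a positive profit in the limit network. Then optimal strategies exist for small $\beta$. As $\beta\to0$, they form a maximizing sequence for that family in the limit network.*

*Proof.* Here $K(g)=g(1-g)^{-\beta}\ge g$. Every strategy is therefore feasible, and at least as profitable, in the limit network. Conversely, thin a limit strategy by the factor $1-\delta$. Once $(1-\delta)\delta^{-\beta}\le1$, it needs no more capacity than before. The optimal profits therefore converge.

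For existence, describe a menu by its nondecreasing gain function $g(v)$. With exponential values the payments are $vg(v)-\int_0^vg$. With two values we may average the gains within each group, by convexity of $K$, and charge the largest fee that the high group accepts.

Along a maximizing sequence, $M(p)$ stays away from zero and $z$ stays bounded. By Helly's theorem, a subsequence of prices and gain functions converges. Traffic and payments converge by dominated convergence, and $z$ can only drop in the limit by Fatou's lemma. The limit belongs to the same family and is optimal. Under fixed capacity, an optimum with finitely many classes has $c=\bar c$, since its gains could otherwise be scaled up. ∎

In each use of Lemma 3 the optimal prices have a positive limit, so allowing $p=0$ is harmless.

Let $\psi(p)=p-1/h(p)$, and fix $0<p_1<p_2<\bar u$ with $\psi(p_2)\ge0$. Let a share $N$ of CPs have value $\nu$ and average gain $g_h$, and let the rest have value $0$ and average gain $g_l$. The latter pay nothing, and the former can imitate them. Hence $0\le\mathbb E[qg]\le N\nu(g_h-g_l)$ and
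$$U\le M(p)\big[(p-k)g_l+N(p-k+\nu)(g_h-g_l)\big].\tag{7}$$

*Ample capacity.* Take $\bar c=1$, $k=\psi(p_2)$ and $\nu=\psi(p_2)-\psi(p_1)$. Put $\pi_i=M(p_i)/h(p_i)$. The function $(p-k)M(p)$ has its unique maximum $\pi_2$ at $p_2$. The function $(p-k+\nu)M(p)$ has its unique maximum $\pi_1>\pi_2$ at $p_1$.

Choose $N\in(\pi_2/\pi_1,1)$. By (7), $U\le g_l\pi_2+(g_h-g_l)N\pi_1$, and one paid class attains $N\pi_1$ in the limit network. So as $\beta\to0$ we have $g_l\to0$, $g_h\to1$, $p\to p_1$ and $p_0\to p_2$. Therefore $D/D_0\to NM(p_1)/M(p_2)$. Letting $N\downarrow\pi_2/\pi_1$ gives $W/W_0\to\rho(p_1)/\rho(p_2)$.

*Scarce capacity.* Take $\bar c=M(p_2)$, $k=0$ and $N=\bar c/M(p_1)$. In the limit network, pure free peering earns $p\min\{M(p),\bar c\}$, so $p_0\to p_2$ and $D_0\to\bar c$. One paid class earns $(p_1+\nu)\bar c$. By (7), every limit point $(p,D)$ of the unregulated optima satisfies
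$$pD+\nu\min\{D,NM(p)\}\ge(p_1+\nu)\bar c.$$
Since $D\le\bar c$, this implies $p\ge p_1$. Since $pD\le pM(p)$ is bounded, letting $\nu\to\infty$ forces $D\to\bar c$ and $p\to p_1$. Thus $W/W_0\to s(p_1)/s(p_2)$. ∎

**Proof of Corollary 1:** If $s$ is concave, then $\rho=1+s'$ is nonincreasing, and $s(p)\ge\min\{s(0),s(p_0)\}$ for $p<p_0$. By (1), it is enough that $s$ is concave and $s(p_0)\le s(0)$. This proves the first statement.

Now let $F_u(u)=u^b$ with $b=0.33$, and let $f=F_u'$. The function $M^2/f$ vanishes at $1$ and has derivative $-M(2+Mf'/f^2)$. Hence $1/\rho(p)$ is the $M$-weighted average over $[p,1]$ of
$$2+\frac{Mf'}{f^2}=2-\frac{1-b}{b}\,(u^{-b}-1).$$
This expression increases in $u$. So $\rho$ decreases and $s$ is concave.

For $p>k$, the function $(p-k)h(p)=b(1-k/p)p^b/(1-p^b)$ is increasing, and it is below $0.81$ at $p=0.51$. So (4) gives $p_0>0.51$. Since $f$ decreases,
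$$s(p_0)\le(1-p_0)/2<0.245<b/(1+b)=s(0).\qquad∎$$

**Proof of Theorem 3:** Sufficiency is Corollary 1. For necessity, take $k=0$ and let all rules require $c=\bar c$. Let $\ell(y)=y/G(y)$ be the demand per unit of capacity in a class with utilization $y$.

*Case 1: $\xi(y_1)<\xi(y_0)$ for some $y_1<y_0$.* Choose $\varepsilon>0$ with $(1+\varepsilon)\eta(y_1)<\eta(y_0)$. Set $\bar c=1/\ell(y_0)$ and $M(p)=(1-p)^b$, so that $s$ is affine and $\rho$ is constant. Give a share $\ell(y_1)/\ell(y_0)$ of CPs the value $\nu=(1+\varepsilon)y_0/y_1-1$, and give the rest the value zero.

Permit pure free peering, or one class with fee $\nu$ that all high-value CPs join. This rule is admissible. As $b\to0$, the optimum of each option has $p\to1$ and $M(p)\to1$. The utilizations tend to $y_0$ and $y_1$, and the profits tend to $\bar cy_0$ and $(1+\varepsilon)\bar cy_0$. So the IAP chooses the paid option.

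Each option has one class, so its first-order condition gives $W=\rho U\eta(D/\bar c)$. Therefore $W/W_0\to(1+\varepsilon)\eta(y_1)/\eta(y_0)<1$.

*Case 2: $\xi$ is nonincreasing but not convex.* Choose $y_1<y_0<y_2$ with $\xi''<0$ on a neighborhood of $[y_1,y_2]$. Let $M(p)=e^{-p}$, so that $W=D$. Per unit of capacity, pure free peering at utilization $y$ earns
$$P(y)=-y\ln\big(\bar c\,\ell(y)\big),\qquad P'(y)=-\ln\big(\bar c\,\ell(y)\big)-1-1/\xi(y).$$
Thus $P$ is strictly concave. Choose $\bar c$ so that $P'(y_0)=0$. Then $p_0=1+1/\xi(y_0)$.

Consider a paid and a free class with equal capacities and utilizations $y_1-\delta$ and $y_1+\delta$. They are realized by CP shares proportional to $\ell(y_1-\delta)$ and $\ell(y_1+\delta)$, with values $\nu$ and $0$ and fee $\nu(1-g_l/g_h)$. The choice of $\nu$ makes $\bar q$ any positive number. Permit pure free peering and the thinnings of this menu. This rule is admissible.

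For $y\ge y_1$, let $\ell_\delta(y)=1/z$ for the thinning with average utilization $y$, and put $J=\ln(\ell_\delta/\ell)$. Convexity of $K$ gives $J\ge0$. By (3),
$$yJ'(y)=1/\bar\xi-1/\xi(y),$$
where $\bar\xi$ is the capacity-weighted mean of $\xi$ over the two classes. As $\delta\to0$, both class utilizations tend to $y$ uniformly on $[y_1,y_2]$. So $J\to0$ uniformly there, and strict concavity of $\xi$ gives $J'>0$ there for small $\delta$.

Set $\bar q=J(y_0)>0$. The paid option then earns $P(y)+y[J(y_0)-J(y)]$ per unit of capacity. This equals $P(y_0)$ at $y_0$, has negative slope there, and is at most $P(y_0)$ on $[y_0,y_2]$. For $y\ge y_2$ it is at most $P(y)+y\bar q$, which is below $P(y_0)$ for small $\delta$ by concavity.

The optimal response therefore uses paid peering at some $y\in[y_1,y_0)$. Its price is at least $p_0-\bar q>0$, and $W=\bar cy<W_0$. ∎

**Proof of Theorem 4:** The main step is an interpolation lemma.

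**Lemma 4.** *Let the technology be regular and the market log-concave. For any strategies $\theta_1,\theta_2$ and any $t\in(0,1)$, there is a strategy $\theta_t$ with*
$$D_t=D_1^{1-t}D_2^t,\qquad \frac{U_t}{D_t}\ge(1-t)\frac{U_1}{D_1}+t\frac{U_2}{D_2}.$$
*If $\theta_2$ is pure free peering, then $\theta_t$ uses the same numbers of paid and free classes as $\theta_1$.*

*Proof.* By (3), almost everywhere,
$$\frac{d\ln K'(g)}{d\ln g}=\eta(y)\big[1+\xi(y)-y\xi'(y)\big].$$
By regularity, both factors are positive and nonincreasing in $y$. Hence $\ln K'$ is increasing and convex in $\ln g$.

Define $V(x)$ by $1-F_v(V(x))=x$ for $x\in(0,1]$. Then $V(1)=0$, and log-concavity makes $V$ concave in $\ln x$.

For a menu, let $X(\gamma)$ be the share of CPs whose gain exceeds $\gamma$. Optimal choice makes $g(v)$ nondecreasing, and a CP of value $v$ pays
$$vg(v)-\int_0^vg(w)\,dw=\int_0^{g(v)}V(X(\gamma))\,d\gamma.$$
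Conversely, these payments implement every nondecreasing gain function [15]. Integrating over CPs gives
$$A=\int X\,d\gamma,\qquad A\bar q=\int X\,V(X)\,d\gamma,\qquad z=\int K'(\gamma)X\,d\gamma.$$

On $\{X>0\}$, change variables to $\omega=A^{-1}\int_0^\gamma X$, and put $x(\omega)=X(\gamma(\omega))$. Then $x:(0,1)\to(0,1]$ is nonincreasing, and
$$\gamma(\omega)=A\int_0^\omega\frac{dw}{x(w)},\qquad \bar q=\int_0^1V(x(\omega))\,d\omega,\qquad \frac cD=\int_0^1K'(\gamma(\omega))\,d\omega.\tag{8}$$
Conversely, any such pair $(A,x)$ defines a menu, provided that $\gamma(\omega)<1$ for $\omega<1$ and the last integral is finite.

Set $A_t=A_1^{1-t}A_2^t$ and $x_t=x_1^{1-t}x_2^t$. Hölder's inequality gives $\gamma_t\le\gamma_1^{1-t}\gamma_2^t<1$. Hence $K'(\gamma_t)\le K'(\gamma_1)^{1-t}K'(\gamma_2)^t$. Hölder's inequality again, and the concavity of $V$ in $\ln x$, turn (8) into
$$\frac{c_t}{D_t}\le\Big(\frac{c_1}{D_1}\Big)^{1-t}\Big(\frac{c_2}{D_2}\Big)^t,\qquad \bar q_t\ge(1-t)\bar q_1+t\bar q_2.$$

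As $M$ is continuous and log-concave, some price $p_t\ge(1-t)p_1+tp_2$ has $M(p_t)=M(p_1)^{1-t}M(p_2)^t$. Then $D_t=D_1^{1-t}D_2^t$ and $c_t\le c_1^{1-t}c_2^t\le\bar c$. Since $U/D=p-k+\bar q-\lambda c/D$, the profit bound follows from the inequality of arithmetic and geometric means.

The classes in use correspond to the values taken by $x$, and the free class corresponds to the value $1$. If $\theta_2$ is pure free peering, then $x_t=x_1^{1-t}$, which preserves both counts. ∎

Apply Lemma 4 with $\theta_1=\theta^*$ and $\theta_2=\theta$. Optimality gives
$$U^*\ge D^*\Big(\frac{D}{D^*}\Big)^t\Big[(1-t)\frac{U^*}{D^*}+t\frac UD\Big],$$
with equality at $t=0$. Differentiating there gives (2), which proves part 2.

For part 1, take $\theta=\theta_0$. The interpolation then respects the bound on the number of classes. In the two-class case, we fill any idle capacity by scaling the gains up, which only raises profit. Thus $D_0\le eD^*$ in all three cases. Theorem 1 gives $p^*<p_0$, and $s$ is nonincreasing. Hence $W^*\ge W_0/e$.

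For tightness, take $F_u(u)=u^j$ with $j\ge2$, $F_v(v)=1-e^{-v}$, $k\in(0,1)$ and fixed capacity $\bar c=1$. In the limit network,
$$U=M(p)\int_0^1X\,(p-k-\ln X)\,d\gamma\le M(p)e^{p-k-1}.$$
Equality holds only for $X\equiv e^{p-k-1}$, which is one paid class. The optimal price solves $h(p^*)=1$, whereas the mandate gives $(p_0-k)h(p_0)=1$. Write $S=Ms$. By Lemma 3, as $\beta\to0$,
$$W^*/W_0\to e^{p^*-k-1}S(p^*)/S(p_0).$$

Now let $j\to\infty$. Since $h(p)=jp^{j-1}/(1-p^j)$, both prices satisfy $p^j=\Theta(1/j)$, and so $1-p\sim(\ln j)/j$. As $S(p)=1-p-O(1/j)$, the ratio tends to $e^{-k}$. Letting $k\uparrow1$ gives $1/e$.

If instead $j=2$ and $k\uparrow1$, then $S(p_0)\le S(k)\to0$, while $p^*$ does not change. So $W_0/W^*\to0$. ∎

**Proof of Theorem 5:** With the menu fixed, $U=M(p)[(p-k+\bar q)A-\lambda z]$. The first-order condition in $p$ is $D=h(p)U$. So $W=\rho(p)U$, and likewise for $\theta^*$.

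If $p\ge p^*$, then $W\le eW^*$ by (2), because $s$ is nonincreasing. If $p<p^*$, then $U\le U^*$ gives $W/W^*\le\rho(p)/\rho(p^*)$. We show that this ratio is at most $2$. Write $f=F_u'$ and $S=Ms$, so that $\rho=Sf/M^2\le1$.

Suppose that $f$ is nonincreasing beyond $p^*$. Then
$$\tfrac12M(p^*)^2=\int_{p^*}^\infty fM\le f(p^*)S(p^*),$$
so $\rho(p^*)\ge1/2$.

Otherwise $f$ is nondecreasing on $[p,p^*]$. At almost every $x$ in this interval, $b=f'(x)/f(x)\ge0$ exists. Log-concavity gives $f'\le bf$ beyond $x$, and hence
$$f(u)\le f(x)+b[M(x)-M(u)]\qquad(u\ge x).$$
Also $M(u)\ge S(u)/s(x)$, so $\int_x^\infty M^2\ge M(x)S(x)/2$. Multiplying the displayed inequality by $M(u)$ and integrating gives
$$\tfrac12M(x)^2\le\big[f(x)+\tfrac12bM(x)\big]S(x).$$
This says that $(\ln\rho)'=b+2h-1/s\ge0$ at $x$. Hence $\rho(p)\le\rho(p^*)$.

For tightness, use the example of Theorem 4 with $\bar c=\infty$, zero traffic cost and $\lambda$ in the role of $k$. The limit network is unchanged, because $c=D$ there. ∎

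**Proof of Theorem 6:** Choose $N\in(0,1)$ and $\nu>0$ so that a share $N$ of CPs have value at least $\nu$ and the rest have value at most $\nu$. Let $g_0$ be the gain of $\theta_0$.

Offer a free class with gain $g_0-N\delta$, and a paid class with gain $g_h=g_0+(1-N)\delta$ and fee $\nu\delta/g_h$. The top share $N$ chooses the paid class. Then
$$A=g_0,\qquad z=z_0+o(\delta),\qquad \bar q=N\nu\delta/g_0.$$
Since $\xi>0$, thinning by a factor $1-o(\delta)$ restores the utilization $D_0/c_0$. Since $h_0>0$, a price cut of $o(\delta)$ then restores $D=D_0$ and $c=c_0$. This strategy is permitted, and it earns more than $U_0$ for small $\delta$.

A strategy with $\bar q=0$ earns at most $U_0$, because $A\le\Gamma(z)$. Every optimal response therefore uses paid peering and has $U>U_0$. The rule is admissible, so $p<p_0$ by Theorem 1. Finally, $W=s(p)D\ge s(p_0)D_0$, strictly if $s$ is strictly decreasing. ∎
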